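# The number of projections needed to solve equilibrium problems defined only on the feasible set in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many metric projections onto the feasible set $C$ are needed to solve an equilibrium problem whose bifunction can be evaluated only on $C$. Suppose that $C$ lies between known concentric balls of radii $r$ and $R$, and that the bifunction is convex and $G$-Lipschitz in its second variable. Put $\kappa=R/r$ and $n=GR/\varepsilon\ge1$, where $\varepsilon$ is the required dual gap.

For nonsmooth convex minimization, the necessary and sufficient number of projections is of order $\min\{\sqrt\kappa\,n,\ n^2\}$. It is attained together with the optimal number $O(n^2)$ of subgradients. The same holds for mixed monotone variational inequalities whose operator has Lipschitz constant at most $\sqrt\kappa\,G/R$. For every monotone, upper hemicontinuous bifunction, $O(\kappa n\min\{\kappa,\log 2n\})$ projections and polynomially many subgradients suffice, which is the optimal order of projections for fixed $\kappa$. For pseudomonotone bifunctions, order $n^2$ projections are necessary.

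The lower bounds assume infinite dimension and $\kappa\ge6$. They hold for deterministic methods with any prescribed finite number of subgradient evaluations. We also give an application to split equilibrium and fixed point problems.

**Keywords:** equilibrium problem; metric projection; diagonal subgradient method; monotone bifunction; pseudomonotone bifunction; split equilibrium problem; oracle complexity

## 1 Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$ and let $f:C\times C\to\mathbb R$. The equilibrium problem of Blum and Oettli [1] asks for $p\in C$ with $f(p,y)\ge0$ for all $y\in C$. We write $\mathrm{SEP}(f,C)$ for its solution set.

The projection $P_C$ is often the most expensive operation in algorithms for this problem, and much work has gone into using it less often. The extragradient method of Korpelevich [2] projects twice per iteration. In 2011 Censor, Gibali and Reich [3] replaced one of these projections by a projection onto a half-space. In the same year Santos and Scheimberg [4] gave a method with one diagonal subgradient and one projection per iteration.

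Dinh, Son and Anh [5] considered the split problem

$$
\text{find } p\in \mathrm{SEP}(f,C)\cap\operatorname{Fix}T\ \text{ such that }\ Ap\in \mathrm{SEP}(g,D)\cap\operatorname{Fix}V. \tag{1}
$$

Here $A:H\to H_2$ is a bounded linear operator between Hilbert spaces, $g$ is a bifunction on a closed convex set $D\subset H_2$, and $T:C\to C$ and $V:D\to D$ are nonexpansive. In 2018 Gebrie and Wangkeeree [6] proposed two projected subgradient-proximal algorithms for (1) with pseudomonotone $f$. Their second algorithm reuses a supporting half-space to reduce the projections onto $C$ from two per iteration to one. It then evaluates $T$ at a point of that half-space, although $T$ is given only on $C$.

This raises the question studied here: *how far can the number of projections be reduced when the data exist only on the feasible set?*

We measure accuracy by a gap function and do not use the convergence theorems of [6]. Their proof passes from a weak cluster point to a norm limit, which is not valid in infinite dimension. Indeed, their first algorithm contains the Krasnoselskii–Mann iteration, which need not converge in norm [7].

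The closest earlier result is due to Thekumparampil, Jain, Netrapalli and Oh [8]. Using Moreau smoothing and gradient sliding [9], they minimize a Lipschitz convex function with $O(\varepsilon^{-1})$ projections and $O(\varepsilon^{-2})$ subgradients. Asi et al. [10] obtained a related randomized method. Both methods evaluate the objective outside $C$. For nonsmooth problems evaluated only on $C$, the best dimension-free count known to us is the classical $O(\varepsilon^{-2})$.

With $\kappa$ and $n$ as in the abstract, we prove the following bounds on the number of projections, up to absolute constants. The classes are defined in Section 2. The lower bounds require $\dim H=\infty$ and $\kappa\ge 6$.

| Class | Lower bound | Upper bound |
|---|---|---|
| Convex minimization and mixed variational inequalities (Condition A′) | $\min\{\sqrt\kappa\,n,n^2\}$ | $\min\{\sqrt\kappa\,n,n^2\}$ |
| Monotone bifunctions (Condition A) | $\min\{\sqrt\kappa\,n,n^2\}$ | $\min\{\kappa^2n,\ \kappa n\log 2n,\ n^2\}$ |
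| Pseudomonotone bifunctions (Condition B) | $n^2$ | $n^2$ (classical) |

The last upper bound concerns the smallest value of $-f(x^k,p)$ along the iterates, for a solution $p$. The last lower bound holds both for that quantity and for the gap.

Thus, for a set of fixed shape, monotonicity reduces the projection count to its square root, and pseudomonotonicity does not. Without an inner ball no saving is possible even for minimization, so the evaluations outside $C$ in [8] cannot be removed in general.

Several of our tools are borrowed. Shrinking the feasible set is a device of Flaxman, Kalai and McMahan [11]. Our first algorithm combines Moreau smoothing, as in [8, 10], with accelerated mirror-prox [12], inexact oracles [13] and dual averaging [14]. The second uses Douglas–Rachford splitting [15] and anchoring [16, 17], arranged so that the splitting residual stays small throughout the run. The lower bounds build on resisting oracles [18], alternating chains [19] and the hiding of pieces of a maximum from small balls [20].

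Section 2 fixes the model. Section 3 contains the algorithms and the lower bounds, and Section 4 returns to problem (1).

## 2 Preliminary

Let $B(x,\rho)$ denote a closed ball. After a translation we assume that

$$
B(0,r)\subset C\subset B(0,R),\qquad \kappa=R/r .
$$

Our standing assumptions on $f$ are that $f(x,x)=0$ and that $f(x,\cdot)$ is convex and $G$-Lipschitz on $C$ for each $x\in C$. The dual gap of $x\in C$ is

$$
\operatorname{gap}(x)=\sup_{v\in C}f(v,x).
$$

If $f(x,y)=\psi(y)-\psi(x)$, this equals $\psi(x)-\min_C\psi$. We take $0<\varepsilon\le GR$ and put $n=GR/\varepsilon$.

**Definition 2.1** An *evaluation* at $x\in C$ returns a diagonal subgradient $W(x)$ such that

$$
\|W(x)\|\le G,\qquad f(x,y)\ge\langle W(x),y-x\rangle\quad\forall y\in C.
$$

An evaluation at $x\notin C$ returns only the word "undefined".

An *$(M,Q)$-method* is a deterministic procedure that knows $r$, $R$ and $G$. It adaptively makes at most $M$ calls of $P_C$ and at most $Q$ evaluations, at arbitrary points of $H$, and outputs finitely many points of $C$. All other computation is free.

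Our algorithms never evaluate outside $C$. We permit such attempts in order to strengthen the lower bounds.

**Condition A**

(A1) $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous.

(A2) $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.

(A3) $\limsup_{\alpha\downarrow0}f(\alpha z+(1-\alpha)x,y)\le f(x,y)$ for all $x,y,z\in C$.

**Condition A′** The bifunction has the form
$$f(x,y)=\psi(y)-\psi(x)+\langle Fx,y-x\rangle .$$
Here $\psi:C\to\mathbb R$ is convex and $G_1$-Lipschitz. The operator $F:C\to H$ is monotone and $\Lambda$-Lipschitz, with $\|Fx\|\le G-G_1$ and a known $\Lambda\le\sqrt\kappa\,G/R$. An evaluation at $x\in C$ returns $\psi(x)$, $Fx$ and a subgradient of $\psi$ of norm at most $G_1$.

Condition A′ implies Condition A. The case $F=0$ is convex minimization.

**Condition B**

(B1) $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$.

(B2) If $p\in\mathrm{SEP}(f,C)$, $y\in C$ and $f(y,p)=0$, then $y\in\mathrm{SEP}(f,C)$.

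(B3) $f$ is jointly weakly sequentially continuous.

These are the monotonicity and continuity hypotheses of [6], with pseudomonotonicity required on all of $C$ and not only relative to the solutions.

**Lemma 2.1** *For $0<\theta<1$ put $C_\theta=(1-\theta)C$. Then $B(x,\theta r)\subset C$ for every $x\in C_\theta$. The projection onto $C_\theta$ is $P_\theta z=(1-\theta)P_C(z/(1-\theta))$.*

*Proof* Convexity gives $(1-\theta)C+\theta B(0,r)\subset C$. The formula follows by scaling. □

**Lemma 2.2** ([21, Lemma 2.12]) *Let $f$ satisfy Condition A and let $\lambda>0$. For each $u\in H$ there is a unique $y=T^f_\lambda u\in C$ such that*
$$\lambda f(y,v)\ge\langle u-y,v-y\rangle\qquad\forall v\in C.$$
*The mapping $T_\lambda^f$ is firmly nonexpansive, and its fixed point set is $\mathrm{SEP}(f,C)$.*

The next lemma records the classical bound.

**Lemma 2.3** *Let $x^1=0$ and $x^{k+1}=P_C(x^k-\alpha W(x^k))$, where $\alpha=R/(G\sqrt M)$. Then*
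$$\frac1M\sum_{k=1}^M-f(x^k,v)\le \frac{GR}{\sqrt M}\qquad\forall v\in C.$$
*Under Condition A, the average of $x^1,\dots,x^M$ has gap at most $GR/\sqrt M$.*

*Proof* Sum the inequalities $\|x^{k+1}-v\|^2\le\|x^k-v\|^2+2\alpha f(x^k,v)+\alpha^2G^2$. For the last claim use (A2) and the convexity of $f(v,\cdot)$. □

## 3 Main result

### 3.1 An algorithm for mixed variational inequalities

In this subsection Condition A′ holds.

**Algorithm 3.1**

Initialization: Choose an integer $N\ge\max\{\kappa,2\}$. Put
$$
\theta=\frac{\sqrt\kappa}{N},\qquad q=\Big\lceil\frac N\kappa\Big\rceil,\qquad L=\frac G{\theta r},\qquad \gamma=\frac1{4L+N\Lambda},
$$
and set $x^0=z^0=0$ and $k=1$.

Step 1: Put $\tau_k=2/(k+1)$ and $a^k=(1-\tau_k)x^{k-1}+\tau_kz^{k-1}$.

Step 2: Put $u_1=a^k$. For $t=1,\dots,q$, obtain a subgradient $w_t$ of $\psi$ at $u_t$ and set
$$
\bar w_t=\frac{2}{t(t+1)}\sum_{i=1}^t i\,w_i,\qquad u_{t+1}=a^k-\frac{\bar w_t}{L}.
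$$
Put $d^k=\bar w_q$.

Step 3: Compute
$$
y^k=P_\theta\big(z^{k-1}-k\gamma(d^k+Fz^{k-1})\big),\qquad z^k=P_\theta\big(z^{k-1}-k\gamma(d^k+Fy^k)\big).
$$

Step 4: Put $x^k=(1-\tau_k)x^{k-1}+\tau_ky^k$. If $k=N$, return $x^N$. Otherwise increase $k$ by one and go to Step 1.

**Remark 3.1** The points $a^k,x^k,y^k,z^k$ lie in $C_\theta$, and $\|u_t-a^k\|\le G/L=\theta r$. By Lemma 2.1, every evaluation takes place in $C$. Step 2 uses no projection.

Define the convex function $\psi_L(v)=\inf_{u\in C}\{\psi(u)+\frac L2\|u-v\|^2\}$. Since $\psi$ is $G$-Lipschitz,

$$
\psi(v)-\frac{G^2}{2L}\le\psi_L(v)\le\psi(v)\qquad\forall v\in C. \tag{2}
$$

**Lemma 3.1** *Put $\delta=8G^2/(L(q+1))$. For each $k$ there is an affine function $\ell_k$ with gradient $d^k$ such that*
$$
\ell_k(v)\le\psi_L(v)\le\ell_k(v)+2\delta+L\|v-a^k\|^2\qquad\forall v\in H .
$$

*Proof* Write $a=a^k$, $s_t=t(t+1)/2$ and $h(u)=\psi(u)+\frac L2\|u-a\|^2$. Let $h_0=0$ and
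$$
h_t(u)=\sum_{i=1}^t i\Big(\psi(u_i)+\langle w_i,u-u_i\rangle+\frac L2\|u-a\|^2\Big).
$$
Then $h_t(u)=\min h_t+\frac{s_tL}2\|u-u_{t+1}\|^2$.

The vector $\xi_t=w_t+L(u_t-a)$ has norm at most $2G$. Therefore
$$
\begin{aligned}
h_t(u)&=\min h_{t-1}+t\,h(u_t)+t\langle\xi_t,u-u_t\rangle+\frac{s_tL}{2}\|u-u_t\|^2\\
&\ge\min h_{t-1}+t\,h(u_t)-\frac{4G^2}{L}.
\end{aligned}
$$
Put $\bar u=s_q^{-1}\sum_{t\le q}t\,u_t$. Summing over $t$ and using convexity gives $s_q^{-1}\min h_q\ge h(\bar u)-\delta$. Since $h_q\le s_qh$ on $C$, we also get $\frac L2\|\bar u-u_{q+1}\|^2\le\delta$.

Define
$$
\ell_k(v)=\min_{u\in H}\Big\{\frac1{s_q}\sum_{t=1}^q t\big(\psi(u_t)+\langle w_t,u-u_t\rangle\big)+\frac L2\|u-v\|^2\Big\}.
$$
This function is affine with gradient $d^k$. It satisfies $\ell_k\le\psi_L$ and $\ell_k(a)=s_q^{-1}\min h_q$.

Finally, $L(a-\bar u)=d^k+L(u_{q+1}-\bar u)$, so
$$
\begin{aligned}
\psi_L(v)&\le h(\bar u)+L\langle a-\bar u,v-a\rangle+\tfrac L2\|v-a\|^2\\
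&\le\ell_k(v)+\delta+\tfrac L2\|u_{q+1}-\bar u\|^2+L\|v-a\|^2 .
\end{aligned}
$$
This proves the upper estimate. □

**Theorem 3.2** *Under Condition A′, Algorithm 3.1 uses $2N$ projections, $2N$ values of $F$ and at most $2N^2/\kappa$ subgradients. Its output satisfies*
$$\operatorname{gap}(x^N)\le \frac{24\,GR\sqrt\kappa}{N}.$$
*Consequently, gap at most $\varepsilon$ can be reached with $O(\min\{\sqrt\kappa\,n,n^2\})$ projections and $O(n^2)$ evaluations, all in $C$.*

*Proof* The counts follow from $q\le2N/\kappa$. Fix $v\in C$, and put $v'=(1-\theta)v$, $D_k=\|z^k-v'\|^2$ and $\gamma_k=k\gamma$.

Test the projection inequality for $y^k$ at $z^k$, and the one for $z^k$ at $v'$. Their sum gives
$$
\begin{aligned}
2\gamma_k\langle d^k+Fy^k,y^k-v'\rangle
&\le D_{k-1}-D_k-\|y^k-z^{k-1}\|^2-\|z^k-y^k\|^2\\
&\quad+2\gamma_k\langle Fy^k-Fz^{k-1},y^k-z^k\rangle\\
&\le D_{k-1}-D_k-(1-\gamma_k^2\Lambda^2)\|y^k-z^{k-1}\|^2.
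\end{aligned}\tag{3}
$$

Let
$$E_k=\psi_L(x^k)-\psi_L(v')+\langle Fv,x^k-v\rangle-\theta GR.$$
Monotonicity of $F$ gives $\langle Fv,y^k-v\rangle\le\langle Fy^k,y^k-v'\rangle+\theta GR$. Moreover, $x^k-a^k=\tau_k(y^k-z^{k-1})$ and
$$\ell_k(x^k)\le(1-\tau_k)\psi_L(x^{k-1})+\tau_k\big(\psi_L(v')+\langle d^k,y^k-v'\rangle\big).$$
Lemma 3.1 therefore yields
$$
E_k\le(1-\tau_k)E_{k-1}+\tau_k\langle d^k+Fy^k,y^k-v'\rangle+L\tau_k^2\|y^k-z^{k-1}\|^2+2\delta .
$$

We have $2L\tau_k\gamma_k+\gamma_k^2\Lambda^2\le4L\gamma+N\Lambda\gamma=1$. Inserting (3) and multiplying by $k(k+1)$, we obtain
$$
k(k+1)E_k\le(k-1)kE_{k-1}+\frac{D_{k-1}-D_k}{\gamma}+2\delta k(k+1).
$$
Summation gives
$$
E_N\le\frac{4LR^2}{N^2}+\frac{\Lambda R^2}N+2N\delta\le(4+1+16)\,\theta GR .
$$

By (2) and $\psi(v')\le\psi(v)+\theta GR$,
$$
f(v,x^N)\le E_N+2\theta GR+\frac{G^2}{2L}\le24\,\theta GR .
$$
For the last assertion, take $N=\lceil24\sqrt\kappa\,n\rceil$ if $\kappa\le n^2$, and use Lemma 2.3 otherwise. □

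In infinite dimension, order $n^2$ evaluations are necessary already for minimization over a ball [18]. Theorem 3.7 will show that the projection count is optimal too.

### 3.2 An algorithm for all monotone bifunctions

A general monotone bifunction has no objective function to accelerate, so we use Douglas–Rachford splitting. A resolvent of $f$ can be approximated without projecting onto $C$, provided it is known to lie in one of the balls of Lemma 2.1. The algorithm maintains this property at every step.

In this subsection $f$ satisfies Condition A. The Lipschitz constant of $f(x,\cdot)$ and the bound on $W$ are given by a constant $\Gamma\ge G$. Theorem 3.5 uses $\Gamma=G$, and Section 4 uses a larger value.

For $0<\theta\le\frac12$, $\lambda>0$ and $z\in H$, define

$$
x=P_\theta z,\quad y=T^f_\lambda(2x-z),\quad w=\frac{2x-z-y}\lambda,\quad Uz=z+y-x,\quad\Delta_{\theta,\lambda}(z)=\|x-y\|. \tag{4}
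$$

**Lemma 3.3** *With $\Delta=\Delta_{\theta,\lambda}(z)$, the following hold.*

(i) *$U$ is nonexpansive and $\Delta_{\theta,\lambda}$ is $1$-Lipschitz.*

(ii) *For all $v\in C$, $\ -f(y,v)\le\langle w,y-v\rangle\le 2R\Delta/\lambda+\|w\|(\Delta+\theta R)$.*

(iii) *$\Delta_{\theta,\lambda}(0)\le\lambda\Gamma$.*

(iv) *$\Delta_{\theta,2\lambda}(2z-x)\le2\Delta$.*

(v) *If $0<\theta'<\theta$ and $z'=z+\frac{\theta-\theta'}{1-\theta}x$, then $\Delta_{\theta',\lambda}(z')\le\Delta+(\theta-\theta')R$.*

*Proof* (i) The mapping $2U-I=(2T^f_\lambda-I)(2P_\theta-I)$ is nonexpansive. Hence so are $U$ and $I-U$.

(ii) The first inequality is Lemma 2.2. Put $v'=(1-\theta)v$. Since $\lambda w=(x-y)-(z-x)$ and $\langle z-x,x-v'\rangle\ge0$, we have $\langle w,x-v'\rangle\le2R\Delta/\lambda$. Now use $\|(y-v)-(x-v')\|\le\Delta+\theta R$.

(iii) For $z=0$ we have $x=0$ and $\|y\|^2\le\lambda f(y,0)\le\lambda\Gamma\|y\|$.

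(iv) We have $P_\theta(2z-x)=x$, so the new resolvent point is $T^f_{2\lambda}(3x-2z)$. By Lemma 2.2, $y=T^f_{2\lambda}(y+2\lambda w)$. The two arguments differ by $y-x$. The new point is therefore within $\Delta$ of $y$, and within $2\Delta$ of $x$.

(v) Put $x'=\frac{1-\theta'}{1-\theta}x$. The vector $z'-x'=z-x$ is normal to $C_{\theta'}$ at $x'$, so $P_{\theta'}z'=x'$. In the identity
$$x-y=(I-T^f_\lambda)(2x-z)+(z-x),$$
passing to $z'$ leaves the last term unchanged and moves the argument $2x-z$ by $x'-x$. The claim follows because $I-T^f_\lambda$ is nonexpansive and $\|x'-x\|\le(\theta-\theta')R$. □

We shall use the following property of $\theta$:

$$
\lambda\le r/G\ \text{ and }\ \Delta_{\theta,\lambda}(z)<\theta r\quad\Longrightarrow\quad\lambda\|w\|\le5r. \tag{5}
$$

It holds whenever $\Gamma=G$. Indeed, $\Delta<\theta r$ places $y$ in the interior of $C$. The inequalities $\langle w,v-y\rangle\le f(y,v)\le G\|v-y\|$ then give $\|w\|\le G$.

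**Procedure** $\mathrm{Restore}(\theta,\lambda,z^0)$

Put $\beta=\theta/(500\kappa)$, $J=\lceil3/\beta\rceil$ and $q=\lceil(256\Gamma/(G\beta\theta))^2\rceil$. Perform the following steps for $j=0,\dots,J-1$, and then return $z^J$.

(a) Compute $x^j=P_\theta z^j$ and put $y_1=x^j$.

(b) For $t=1,\dots,q$, put
$$\xi_t=\lambda W(y_t)+y_t-2x^j+z^j,\qquad y_{t+1}=P_{B(x^j,\theta r)}\big(y_t-\xi_t/t\big).$$

(c) Put $z^{j+1}=\beta z^0+(1-\beta)(z^j+y_{q+1}-x^j)$.

The projection in (b) is an explicit rescaling. All the points $y_t$ lie in $C$.

**Lemma 3.4** *Assume (5) and $\lambda\le r/G$. If $\Delta_{\theta,\lambda}(z^0)\le\theta r/2$, then $\Delta_{\theta,\lambda}(z^J)\le\theta r/8$.*

*Proof* Write $\rho=\theta r$ and $\Delta=\Delta_{\theta,\lambda}$. Since $z-x=x-y-\lambda w$, property (5) gives
$$
\Delta(z)<\rho\quad\Longrightarrow\quad\|z-x\|\le6r\ \text{ and }\ \|z\|\le7R. \tag{6}
$$

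*The exact iteration.* Let $\bar z^0=z^0$ and $\bar z^{j+1}=\beta z^0+(1-\beta)U\bar z^j$. Nonexpansiveness gives $\|\bar z^{j+1}-\bar z^j\|\le(1-\beta)^{j+1}\Delta(z^0)$. By summation,
$$\frac{\beta}{1-\beta}\|\bar z^j-z^0\|\le\big(1-(1-\beta)^j\big)\Delta(z^0).$$
From $(1-\beta)(U\bar z^j-\bar z^j)=\bar z^{j+1}-\bar z^j+\beta(\bar z^j-z^0)$ we get
$$
\Delta(\bar z^j)\le(1-\beta)^j\Delta(z^0)+\frac\beta{1-\beta}\|\bar z^j-z^0\|\le\Delta(z^0)\le\frac\rho2. \tag{7}
$$
Thus (6) applies to every $\bar z^j$. The first inequality in (7) now gives
$$
\Delta(\bar z^J)\le e^{-3}\frac\rho2+\frac{14R\beta}{1-\beta}\le\frac{\rho}{16}. \tag{8}
$$

*The computed iteration.* We show by induction that $\|z^j-\bar z^j\|\le\rho/32$. If this holds for $j$, then $\Delta(z^j)<\rho$ by (7). Hence $y=T_\lambda^f(2x^j-z^j)$ belongs to $B(x^j,\rho)$.

By (6),
$$\|\xi_t\|\le\lambda\Gamma+\rho+6r\le K_0:=8r\Gamma/G.$$
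Definition 2.1, (A2) and Lemma 2.2 give
$$
\lambda\langle W(y_t),y_t-y\rangle\ge-\lambda f(y_t,y)\ge\lambda f(y,y_t)\ge\langle2x^j-z^j-y,\ y_t-y\rangle .
$$
It follows that $\langle\xi_t,y_t-y\rangle\ge\|y_t-y\|^2$, and so
$$
\|y_{t+1}-y\|^2\le\Big(1-\frac2t\Big)\|y_t-y\|^2+\frac{K_0^2}{t^2}.
$$
Induction on $t$ gives $\|y_{t+1}-y\|^2\le K_0^2/t$. By the choice of $q$, we get $\|y_{q+1}-y\|\le\beta\rho/32$. Therefore
$$\|z^{j+1}-\bar z^{j+1}\|\le(1-\beta)(1+\beta)\rho/32\le\rho/32 .$$
This completes the induction on $j$. The lemma follows from (8) and Lemma 3.3(i). □

**Algorithm 3.2**

Initialization: Choose $0<\theta_*\le\theta_0\le\frac12$. Put $s=\lceil\log_2(2\Gamma/(G\theta_0))\rceil$, $\theta=\theta_0$, $\lambda=2^{-s}r/G$ and $z=0$.

Step 1: Replace $z$ by $\mathrm{Restore}(\theta,\lambda,z)$ and compute $x=P_\theta z$.

Step 2: If $\lambda<r/G$, replace $(\lambda,z)$ by $(2\lambda,2z-x)$ and go to Step 1.

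Step 3: If $\theta>\theta_*$, put $\theta'=\max\{\theta_*,(1-\frac1{8\kappa})\theta\}$. Replace $(\theta,z)$ by $(\theta',z+\frac{\theta-\theta'}{1-\theta}x)$ and go to Step 1.

Step 4: Return $x$.

**Remark 3.2** Suppose that (5) holds for every value of $\theta$ used. The first call of Restore satisfies the hypothesis of Lemma 3.4, by Lemma 3.3(iii). After Step 2 the residual is at most $\theta r/4$, by Lemma 3.3(iv). After Step 3 it is at most $\theta r/4\le\theta'r/2$, by Lemma 3.3(v). So Lemma 3.4 applies to every call, and at termination

$$
\theta=\theta_*,\qquad\lambda=r/G,\qquad\|x-y\|\le\theta_*r/8. \tag{9}
$$

**Theorem 3.5** *Let Condition A and the standing assumptions hold, and take $\Gamma=G$ and $\theta_*=1/(2n)$. Then Algorithm 3.2 returns $x\in C$ with $\operatorname{gap}(x)\le\varepsilon$. It uses $O(\kappa n\log 2n)$ projections if $\theta_0=\theta_*$, and $O(\kappa^2n)$ projections if $\theta_0=\frac12$. It makes $O(\kappa^2n^4)$ evaluations per projection, all in $C$.*

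*Proof* Property (5) holds, and $\|w\|\le G$ at termination. For $v\in C$, Lemma 3.3(ii) and (9) give
$$
f(v,x)\le-f(y,v)+G\|x-y\|\le\Big(\frac{2R}\lambda+2G\Big)\frac{\theta_*r}8+\theta_*GR\le\frac32\theta_*GR\le\varepsilon .
$$

Each execution of Step 1 uses $O(\kappa/\theta)$ projections. If $\theta_0=\theta_*$, there are $s+1=O(\log2n)$ executions. If $\theta_0=\frac12$, there are three executions with $\theta=\frac12$. Over the later executions, the sum of $1/\theta$ is at most $(8\kappa+1)/\theta_*$, by comparison with a geometric series. Finally, $q=O(\kappa^2\theta_*^{-4})$ in every call. □

### 3.3 Lower bounds

Assume that $\dim H=\infty$ and $\kappa\ge6$, and put $K=\kappa/3-1\ge1$. Write $H=H'\oplus\mathbb R$, with points $(x,t)$, and let $e=(0,1)$.

For an orthonormal system $u_1,v_1,\dots,u_N,v_N$ in $H'$, write $u_i(x)=\langle u_i,x\rangle$ and $v_i(x)=\langle v_i,x\rangle$. Put

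$$
E=\operatorname{span}\{u_i+v_i:1\le i\le N\},
$$
$$
C=\big\{(x,t):\ 0\le t\le2,\ \|P_Ex\|\le1,\ \|x-P_Ex\|\le t/K\big\}.
$$

Since $3/\kappa=1/(K+1)$, we have $B(e,3/\kappa)\subset C\subset B(e,3)$. Translating and rescaling the space and the bifunction yields any prescribed $R$ and $G$, and the errors scale in proportion to $GR$.

The vectors $(u_i-v_i)/\sqrt2$ are orthonormal and orthogonal to $E$. Hence

$$
\Big(\sum_{i=1}^N\big(u_i(x)-v_i(x)\big)^2\Big)^{1/2}\le\frac{\sqrt2\,t}K\qquad\forall(x,t)\in C. \tag{10}
$$

The set $C$ contains the point $p^*=\big((2N)^{-1/2}\sum_i(u_i+v_i),\,0\big)$.

Call $(x,t)$ *$j$-blind* if $v_i(x)=0$ for $i>j$ and $u_i(x)=0$ for $i>j+1$.

**Lemma 3.6** *Let $M<N$, and attach to each orthonormal system an evaluation oracle on the corresponding set $C$. Suppose that, for $0\le j\le M$, its answer at a $j$-blind point of $C$ is determined by that point and by $u_1,v_1,\dots,u_j,v_j,u_{j+1}$. Then for every $(M,Q)$-method there is a system for which all output points are $M$-blind.*

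*Proof* Choose $u_1$ at the start. When the method requests its $(j+1)$st projection, choose $v_{j+1}$ and $u_{j+2}$. When it stops, choose the remaining vectors. Take each new vector orthogonal to the earlier ones and to all points submitted or output so far, including the current request. This is possible because there are finitely many such points.

A point submitted after exactly $j$ projections have been answered is then $j$-blind for the final system. It remains to check that no answer depends on vectors chosen later.

For a $j$-blind point,
$$
P_Ex=\tfrac12\sum_{i\le j+1}\big(u_i(x)+v_i(x)\big)(u_i+v_i),\qquad v_{j+1}(x)=0.
$$
So $\|P_Ex\|$ and $\|x-P_Ex\|$, and hence membership in $C$, do not depend on the unchosen vectors. Evaluations inside $C$ do not depend on them by hypothesis.

Finally, $C$ is the product of a ball in $E$ and a truncated circular cone. Thus $P_C(x,t)$ has the form $(\alpha P_Ex+\alpha'(x-P_Ex),t')$, where the scalars depend only on these two norms and on $t$. This answer is determined once $v_{j+1}$ has been chosen. □

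**Theorem 3.7** *Let $\dim H=\infty$ and $\kappa\ge6$. For all finite $M,Q$ and every $(M,Q)$-method, there is a convex minimization problem satisfying Condition A′ with $F=0$ on which every output point has gap at least*
$$
\frac{GR}{90}\min\Big\{\frac{\sqrt\kappa}{M+1},\ \frac1{\sqrt{M+1}}\Big\}.
$$
*In particular, guaranteeing gap at most $\varepsilon$ requires $M+1\ge\min\{\sqrt\kappa\,n/90,\ n^2/8100\}$.*

*Proof* Put $\nu=\min\{\lfloor K\rfloor,M+1\}$, $m=\lceil(M+1)/\nu\rceil$ and $N=\nu m>M$. Divide $\{1,\dots,N\}$ into $\nu$ consecutive blocks of length $m$. For the $b$th block, whose first index is $i_b=(b-1)m+1$, define
$$
\psi_b(x)=-\frac{u_{i_b}(x)}{\sqrt m}+\Big(\sum_{i=i_b}^{bm-1}\big(v_i(x)-u_{i+1}(x)\big)^2\Big)^{1/2}.
$$
Let
$$
\psi(x,t)=\max_{1\le b\le\nu}\Big\{\psi_b(x)+\frac{\sqrt2\,(\nu-b+1)\,t}K\Big\}.
$$
This function is convex. It is $3$-Lipschitz, because $(1+\sqrt2)^2+2<9$. So we work with $G=R=3$.

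The oracle returns the value of $\psi$ and the gradient of the first piece attaining the maximum. Where the square root vanishes, it uses the subgradient $0$ for that term.

Let $(x,t)\in C$ be $j$-blind with $j\le M$, and let $b$ be the block containing $j+1$. Then $v_{bm}(x)=0$, so
$$
u_{i_b}(x)=\sum_{i=i_b}^{bm}\big(u_i(x)-v_i(x)\big)+\sum_{i=i_b}^{bm-1}\big(v_i(x)-u_{i+1}(x)\big).
$$
The Cauchy–Schwarz inequality and (10) give $\psi_b(x)\ge-\sqrt2\,t/K$. The $b$th piece is therefore at least
$$
\sqrt2\,(\nu-b)\,t/K\ge0. \tag{11}
$$

For $b'>b$ we have $\psi_{b'}(x)=0$, so no later piece exceeds (11). Hence the oracle selects a piece of index at most $b$. Also, $v_i(x)-u_{i+1}(x)=0$ for $i>j$. The answer therefore involves only $u_1,v_1,\dots,u_j,v_j,u_{j+1}$, and Lemma 3.6 applies.

For the system it provides, (11) shows that $\psi\ge0$ at every output point. On the other hand,
$$
-\psi(p^*)=\frac1{m\sqrt{2\nu}}\ge\frac{\sqrt\nu}{2\sqrt2\,(M+1)}\ge\frac{\sqrt{\min\{\kappa,M+1\}}}{10(M+1)},
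$$
because $m\le2(M+1)/\nu$ and $\lfloor K\rfloor\ge\kappa/12$. Since $GR=9$, this is the stated bound. □

For pseudomonotone bifunctions, an inner ball no longer helps.

**Theorem 3.8** *Let $\dim H=\infty$ and $\kappa\ge6$. For all finite $M,Q$ and every $(M,Q)$-method, there is a solvable problem satisfying Condition B and the standing assumptions on which every output point $\xi$ satisfies*
$$
\operatorname{gap}(\xi)\ge\frac{GR}{13\sqrt{M+2}},\qquad -f(\xi,p)\ge\frac{GR}{13\sqrt{M+2}}\quad\forall p\in\mathrm{SEP}(f,C).
$$

*Proof* Put $N=M+2$ and $\delta=1/(3\sqrt{2N})$. For $\xi=(x,t)$ define
$$d_0=\max\{t,0\},\qquad d_i=\max\{3\delta-u_i(x),0\}\quad(1\le i\le N).$$
Define $\mu_0,\dots,\mu_N$ successively by
$$
\mu_i=\min\Big\{d_i,\Big(\delta^2-\sum_{l<i}\mu_l^2\Big)^{1/2}\Big\},
$$
and let
$$
W(\xi)=\frac1\delta\Big(\mu_0e-\sum_{i=1}^N\mu_iu_i\Big),\qquad f(\xi,\eta)=\langle W(\xi),\eta-\xi\rangle .
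$$
We have $\|W\|\le1$, so $G=1$ and $R=3$. The mapping $W$ depends continuously on finitely many coordinates and has finite-dimensional range. This gives (B3).

*A geometric description of $W$.* Consider the closed convex sets
$$
Z_{k,b}=\{\xi\in H:\ d_i(\xi)=0\text{ for }i<k,\ d_k(\xi)\le b\},\qquad 0\le k\le N,\ b\ge0 .
$$
They are totally ordered by inclusion, and the smallest is $Z=Z_{N,0}$.

If $\sum_id_i^2\le\delta^2$, put $Z_\xi=Z$. Otherwise put $Z_\xi=Z_{k,d_k-\mu_k}$, where $k$ is the first index with $\sum_{i\le k}d_i^2>\delta^2$. Projecting coordinate by coordinate, we find
$$
\delta W(\xi)=\xi-P_{Z_\xi}\xi,\qquad\operatorname{dist}(\xi,Z_\xi)\le\delta,\quad\text{with equality if }Z_\xi\ne Z. \tag{12}
$$

*Pseudomonotonicity.* Suppose that $f(\eta,\xi)>0$. For a closed convex set $Y$, the function $\frac12\operatorname{dist}^2(\cdot,Y)$ is convex with gradient $I-P_Y$. Hence
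$$
\operatorname{dist}(\xi,Y)>\operatorname{dist}(\eta,Y)\qquad\text{whenever }P_Y\eta=P_{Z_\eta}\eta. \tag{13}
$$
We claim that $\operatorname{dist}(\eta,Z_\xi)<\operatorname{dist}(\xi,Z_\xi)$. There are three cases.

- If $Z_\xi=Z_\eta$, the claim is (13).
- If $Z_\xi\subsetneq Z_\eta$, then (12) and (13) give $\operatorname{dist}(\xi,Z_\xi)\ge\operatorname{dist}(\xi,Z_\eta)>\delta$. So this case cannot occur.
- If $Z_\eta\subsetneq Z_\xi$, then $\operatorname{dist}(\eta,Z_\xi)\le\operatorname{dist}(\eta,Z_\eta)\le\delta=\operatorname{dist}(\xi,Z_\xi)$. Equality throughout would force $P_{Z_\xi}\eta=P_{Z_\eta}\eta$ and contradict (13).

The claim and the convexity of $\frac12\operatorname{dist}^2(\cdot,Z_\xi)$ give $f(\xi,\eta)<0$. This proves (B1).

*The solution set.* For $p\in Z\subset Z_\xi$, (12) gives
$$
\langle W(\xi),\xi-p\rangle\ge\delta\|W(\xi)\|^2. \tag{14}
$$
The mapping $W$ vanishes exactly on $Z$, and $p^*\in C\cap Z$. So (14) shows that $\mathrm{SEP}(f,C)=C\cap Z$ and that (B2) holds.

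*The information available to the method.* Let $\xi=(x,t)\in C$ be $j$-blind with $j\le M$. If $t\ge\delta$, then $\mu_0=\delta$. If $t<\delta$, then (10) gives $u_{j+1}(x)<\sqrt2\,\delta$, so $d_{j+1}>\delta$. In both cases $\|W(\xi)\|=1$ and $\mu_i=0$ for $i>j+1$. Thus Lemma 3.6 applies.

For the system it provides, every output point $\xi=(x,t)$ satisfies $-f(\xi,p)\ge\delta$ for all solutions $p$, by (14). It also satisfies $u_N(x)=0$. The point $\eta=p^*-\delta(u_N+v_N)$ belongs to $C$ and has $W(\eta)=-u_N$. Hence $f(\eta,\xi)=2\delta$. Since $\delta=GR/(9\sqrt{2N})$, both bounds follow. □

**Remark 3.3** Theorems 3.7 and 3.8 also hold, for every outcome, for methods that use a bounded number of random bits. Such a method is a finite family of deterministic ones. In Lemma 3.6, run each member until it requests its next projection or stops, and only then choose the next vectors.

## 4 Application

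The lower bounds apply to problem (1), as one sees by taking $T$ and $V$ to be identities, $g=0$ and $D=H_2$. We now show that projections onto $C$ can be saved in (1) when $f$ is monotone. Let $S$ be the solution set of (1), fix $\sigma>0$, and put $V_\sigma=V\circ T^g_\sigma$.

**Theorem 4.1** *Let $C$ and $f$ satisfy the standing assumptions. Let $f$ and $g$ satisfy Condition A on $C$ and $D$, respectively, and let $S\ne\emptyset$. Suppose that a number $a>0$ with $a\ge\|A\|$ is known, and let $0<\theta\le\frac12$. Then $O(\kappa\theta^{-1}\log\theta^{-1})$ projections onto $C$ suffice to find $x\in C$ such that*
$$
\|x-Tx\|\le8\theta R,\qquad\|Ax-V_\sigma Ax\|\le8\theta aR,\qquad0\le f(p,x)\le7\theta GR\quad\forall p\in S.
$$
*Moreover, some $y\in C$ with $\|x-y\|\le\theta r/8$ satisfies $0\le-f(y,p)\le6\theta GR$ for all $p\in S$.*

*The mappings $W$ and $T$ are evaluated only on $C$. The number of evaluations of $W$, $T$, $A$, $A^*$ and $V_\sigma$ is polynomial in $\kappa$ and $1/\theta$.*

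*Proof* Put $c=G/(4\theta R)$ and
$$
\Phi x=c\big(x-Tx+a^{-2}A^*(Ax-V_\sigma Ax)\big),\qquad\tilde f(x,v)=f(x,v)+\langle\Phi x,v-x\rangle .
$$
The mapping $\Phi$ is monotone and $4c$-Lipschitz, and it vanishes on $S$. Hence $\|\Phi\|\le8cR=2G/\theta$ on $C$, and $\tilde f$ satisfies Condition A. Run Algorithm 3.2 for $\tilde f$, with oracle $W+\Phi$, constant $\Gamma=G(1+2/\theta)$ and $\theta_0=\theta_*=\theta$.

We first verify (5). Let $\lambda\le r/G$ and $\Delta_{\theta,\lambda}(z)<\theta r$, and use the notation (4) for $\tilde f$. The vector $w-\Phi y$ is a subgradient of $f(y,\cdot)$ at the interior point $y$. So it has norm at most $G$, and for $p\in S$,
$$
\langle w-\Phi y,y-p\rangle\ge-f(y,p)\ge f(p,y)\ge0. \tag{15}
$$
Put $\omega=\|y-Ty\|^2+a^{-2}\|Ay-V_\sigma Ay\|^2$. Since $T$ and $V_\sigma$ are nonexpansive,
$$
\langle\Phi y,y-p\rangle\ge\frac c2\,\omega\ge\frac{\|\Phi y\|^2}{4c}=\frac{\theta R}G\|\Phi y\|^2. \tag{16}
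$$
Combining (15) and (16) with Lemma 3.3(ii), we obtain
$$
\frac{\theta R}G\|\Phi y\|^2\le\frac{2R\theta r}\lambda+2\theta R\big(G+\|\Phi y\|\big).
$$
Thus $X=\lambda\|\Phi y\|$ satisfies $X^2\le4r^2+2rX$. It follows that $X\le4r$ and $\lambda\|w\|\le5r$, which is (5).

By Remark 3.2, (9) holds at termination, and then $\|w\|\le5G$. Lemma 3.3(ii) gives
$$\langle w,y-p\rangle\le\Big(\frac14+\frac{45}8\Big)\theta GR\le6\theta GR .$$
By (15) and (16), we get $-f(y,p)\le6\theta GR$ and $\omega\le48\theta^2R^2$.

The estimates at $x$ follow from $\|x-y\|\le\theta r/8$. Indeed, $I-T$ and $I-V_\sigma$ are $2$-Lipschitz, and $f(p,\cdot)$ is $G$-Lipschitz. Finally, $s=O(\log\theta^{-1})$ and $q=O(\kappa^2\theta^{-6})$, which gives the stated counts. □

For $f(x,y)=\psi(y)-\psi(x)$, the third estimate reads $\psi(x)-\min_C\psi\le7\theta GR$.

**Example 4.1** Let $C$ be the unit ball of the nuclear norm in the space of $d\times d$ matrices with the Frobenius norm. Then $\kappa=\sqrt d$, and $P_C$ is computed by a singular value decomposition. For a $G$-Lipschitz convex function available only on $C$, Theorem 3.2 reaches accuracy $\varepsilon$ with $O(d^{1/4}G/\varepsilon)$ projections and $O(G^2/\varepsilon^2)$ subgradients. The classical bound is $O(G^2/\varepsilon^2)$ for both.

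## 5 Conclusion

When an equilibrium problem can be evaluated only on its feasible set, the number of projections depends on the shape of that set and on the monotonicity of the bifunction. In infinite dimension and for $\kappa\ge6$, the order is exactly $\min\{\sqrt\kappa\,n,n^2\}$ under Condition A′, and it is exactly $n$ for monotone problems with fixed $\kappa$. For pseudomonotone problems, order $n^2$ projections are necessary, however supporting half-spaces are reused.

Two questions are left open for general monotone bifunctions. Our upper and lower bounds do not match in their dependence on $\kappa$. We also do not know whether $O(n)$ projections, for fixed $\kappa$, can be combined with $O(n^2)$ subgradients; Algorithm 3.2 uses considerably more.
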